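\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bC}{\mathbf{C}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bOmega}{\mathbf{\Omega}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\AFEG}{\textsc{AFEG}}
\newcommand{\Gittins}{\textsc{Gittins}}

\title{A One-Step Identity for Adaptive Frontier Exploration on Forests}
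\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In adaptive frontier exploration, an agent uncovers the correlated labels of a graph one node at a time, moving outward from prescribed roots and collecting discounted rewards.
Choo, Pan, Wang, Tambe, van Heerden and Johnson showed that a Gittins index policy is optimal on forests, by invoking the branching bandit theorem of Keller and Oldale.
We give a self-contained proof that fits on one page.
It subtracts two integrals to show that the loss caused by any action is the integral of a product of two non-negative factors, one of which vanishes when the action has the largest index.
The potential function is Whittle's, but its verification needs no convexity, integration by parts, optimal stopping, or interchange argument.
The same identity shows that index policies are the only optimal policies, and bounds the loss of every other policy from both sides.
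We also give a short proof that the indices take quadratic time to compute for any fixed label set, and we revise the stated dependence on the number of labels.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a graph whose nodes carry hidden, correlated labels.
An agent reveals the labels one by one and is paid according to what it finds, with earlier payments counting for more.
It may only move outward from the nodes it has already revealed.
Choo et al.\ \cite{choo} introduced this problem as a model of disease testing along a contact network, where a label is an infection status and the aim is to find positive cases early.
Their optimality theorem concerns forests, so we state the problem in that case.

\begin{definition}[Adaptive Frontier Exploration on Graphs (\AFEG{}), for forests \cite{choo}]
\label{def:afeg}
An instance consists of an $n$-node forest $\cG$ with a prescribed root in each component, a distribution $\cP$ of node labels from a finite set $\bOmega$ that is Markov with respect to $\cG$, rewards $r(X,v) \in [-\bar r, \bar r]$, and a discount factor $\beta \in (0,1)$.
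The \emph{frontier} consists of the unrevealed nodes that are roots or have a revealed parent.
At each time $t = 1, \ldots, n$, a policy $\pi$ picks a frontier node $X$, observes its label $v$, and earns $R_t = r(X,v)$.
The policy may be randomized and may use the entire history.
The objective is to maximize
\[
J(\pi) = \E \sum_{t=1}^n \beta^{t-1} R_t .
\]
\end{definition}

Revealing a node pays a reward, opens up its children, and changes the distribution of their labels.
The last two effects can make the greedy choice suboptimal; Appendix~\ref{app:example} has a four-node example.
The main theorem of \cite{choo}, their Theorem~3, says that all three effects are captured by one number for each node and parent label, and that it is optimal to pick a frontier node for which this number is largest.
They deduce it from Theorem~1 of Keller and Oldale \cite{ko}, which carries the whole difficulty.
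We prove it directly from the recursion that defines the index.

\subsection{Our contributions}

\paragraph{Contribution 1: A short proof of optimality.}
We prove the theorem for every forest, label set and discount factor, with rewards of either sign and arbitrary tie-breaking (Theorem~\ref{thm:main}).
The proof, given in full in Section~\ref{sec:proof}, checks that certain slopes lie in $[0,1]$, subtracts two integrals, and sums over time.
It uses no result about bandits or Markov decision processes.

\paragraph{Contribution 2: The loss of an arbitrary policy.}
Since the central step is an identity, it also gives the converse of the theorem.
Up to a factor of $(1-\beta)^2$, the loss of a policy is the expected discounted amount by which its chosen indices fall short of the best available ones (Corollary~\ref{cor:loss}).

\paragraph{Contribution 3: The cost of computing the indices.}
A companion result \cite[Theorem~6]{choo} states that the indices can be found in $\cO(n^2 |\bOmega|^2)$ time and $\cO(n^2 |\bOmega|)$ space.
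For fixed $\bOmega$ we reprove it in a few lines, with only linear space (Theorem~\ref{thm:time}).
For growing $\bOmega$ we do not recover it: our bounds are $\cO(n^2 |\bOmega|^3)$ time and $\cO(n |\bOmega|^2)$ space.
Section~\ref{sec:computing} explains why the stated exponents of $|\bOmega|$ should be revised.
This has no bearing on the optimality theorem.

\section{Preliminaries and related work}
\label{sec:prelim}

\textbf{Notation.}
We write $\Pa(X)$ and $\Ch(X)$ for the parent and the children of a node $X$, and we also use $X$ for its random label.
Let $[s] = \{1, \ldots, s\}$ and $x^+ = \max\{x,0\}$.
An empty product equals $1$.
Piecewise linear functions are continuous and have finitely many pieces, and statements about their derivatives are meant away from the breakpoints.

\paragraph{Markov random fields.}
As in \cite{choo}, $\cP$ is a Markov random field, which factorizes over the cliques of $\cG$.
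We use only the standard consequence that two sets of nodes are conditionally independent given any set that separates them \cite{kf}.
Once the policy's own randomness is fixed, a history is just an assignment of labels to the revealed nodes.
None of these nodes descends from a frontier node $X$, so $\Pa(X)$ separates $X$ from the others; if $X$ is a root, the empty set does.
Hence, given the history and the choice of $X$,
\begin{equation}
\label{eq:markov}
\text{the label of $X$ has law } \cP(X = \cdot \mid \Pa(X) = b), \text{ where $b$ is the label of its parent.}
\end{equation}
For a root we put $b = \emptyset$ and use the marginal law.
If $b$ has probability zero, any law may be used.

\paragraph{Whittle's proof.}
The index theorem is due to Gittins and Jones \cite{gj}, and several of its proofs are surveyed in \cite{fw}.
The closest to ours is that of Whittle \cite{whittle}, on which Keller and Oldale \cite{ko} build.
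Both the integral formula \eqref{eq:Phi} below and the plan of checking it against a single action are his.
In the notation of Section~\ref{sec:gittins}, he integrates by parts and reaches a Stieltjes integral of $\phi_a - q_a$ with respect to $w$, a product of derivatives.
To determine its sign he needs $w$ to be monotone.
This follows from the convexity of each $\phi_c$, which in turn comes from viewing $\phi_c$ as the value of a stopping problem.
Our observation is that all of these steps can be skipped.
Before any integration by parts, the same quantity has the form \eqref{eq:identity}, whose sign needs only $w \leq 1$ and $q_a' \leq 1$.
We are not aware of an earlier proof that proceeds in this way.

\paragraph{Other proofs for branching bandits.}
Weiss \cite{weiss} proved the index theorem for discounted branching bandits.
The short proof of Tsitsiklis \cite{tsitsiklis} passes to semi-Markov arms, finds a top-priority state by an interchange argument, and eliminates that state.
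Weber's proof \cite{weber} bounds rewards by prevailing charges, using optimal stopping, and then rearranges the charges.
Bertsimas and Ni\~no-Mora \cite{bnm} use conservation laws and linear programming duality.
Each of these arguments comes with its own description of the index.
To obtain the theorem of \cite{choo} from one of them, one must also show that this description agrees with the recursion \eqref{eq:Phi}--\eqref{eq:index}.
Our proof has no such second step.

\paragraph{Surrogate values and recent work.}
Recent treatments replace each alternative by a random surrogate, or capped, value, as in \cite{kww}.
Scully and Terenin \cite{st} reduce discounted Markov chains to terminating ones and verify the Bellman equation through surrogate values.
Zhang \cite{zhang} solves an undiscounted search problem on trees by bounding each policy's payoff with capped values, and then showing that the index policy both attains and maximizes the bound.
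We need no auxiliary random variables, and so no lemma that represents values in terms of them.
Tan, Chin and Ling \cite{tcl} obtain an index policy on series-parallel attack graphs, using a form of the classical index theorem as an ingredient.

\section{A direct analysis of the Gittins policy for \AFEG{}}
\label{sec:gittins}

Section~\ref{sec:policy} recalls the policy and states the theorem, Section~\ref{sec:proof} proves it, and Section~\ref{sec:computing} treats the running time.

\subsection{The index policy on forests}
\label{sec:policy}

A \emph{type} is a pair $a = (X,b)$ consisting of a node and a label for its parent.
With $v$ drawn from the law in \eqref{eq:markov}, let
\[
r_a = \E\, r(X,v)
\qquad \text{and} \qquad
\bC_a = \{ (Y,v) : Y \in \Ch(X) \}
\]
be its mean reward and its random set of child types.
We regard a frontier $\bF$ as a set of types.
By \eqref{eq:markov}, whatever the history, acting on $a \in \bF$ earns $r_a$ in expectation and changes the frontier to the disjoint union
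\[
\bF^a = (\bF \setminus \{a\}) \cup \bC_a .
\]

Let $B = \bar r/(1-\beta)$.
Following \cite{ko,choo}, we define the following functions of $m \in [-B,B]$ from the leaves upward, for sets of types $\bS$ and types $a$:
\begin{gather}
\Phi_{\bS}(m) = B - \int_m^B \prod_{c \in \bS} \phi_c'(k) \, dk, \label{eq:Phi}\\
q_a(m) = r_a + \beta\, \E\, \Phi_{\bC_a}(m),
\qquad
\phi_a(m) = \max\{ m, q_a(m) \}. \label{eq:phi}
\end{gather}
The recursion starts from $\Phi_\emptyset(m) = m$.
The \emph{index} of $a$ is
\begin{equation}
\label{eq:index}
g_a = \min \{ m \in [-B,B] : \phi_a(m) = m \}.
\end{equation}
Lemma~\ref{lem:slopes} shows that these objects are well defined.

\begin{definition}[The \Gittins{} policy \cite{choo}]
At every step, \Gittins{} acts on a frontier type $a$ that maximizes $g_a$, with ties broken in any way.
\end{definition}

\begin{theorem}[{\cite[Theorem~3]{choo}}]
\label{thm:main}
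On every \AFEG{} instance whose graph is a forest, \Gittins{} maximizes $J(\pi)$ over all policies $\pi$.
\end{theorem}

\paragraph{Relation to the original statement.}
Our definition differs from the printed one in two details.
First, Eq.~(3) of \cite{choo} reads $\phi_a(m) \geq m$, which holds for all $m$; equality is what is intended.
Second, \cite{choo} restricts $m$ to $[0,B]$.
Our functions agree with theirs on that interval, because the recursion at $m$ involves only arguments $k \geq m$.
Their index is therefore $g_a^+$.
For non-negative rewards we have $q_a(0) \geq 0$ and hence $g_a \geq 0$, so the two policies are identical.
For signed rewards, the ties that truncation creates at $0$ must be broken by $g_a$: of two isolated nodes with rewards $-1$ and $-2$, the former has to go first.

\subsection{Proof of optimality}
\label{sec:proof}

We first record the slopes of the functions just defined.

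\begin{lemma}
\label{lem:slopes}
For every type $a$, the functions $q_a$ and $\phi_a$ are piecewise linear, $0 \leq q_a' \leq \beta$, and $q_a(g_a) = g_a$.
Moreover, $\phi_a' = q_a'$ below $g_a$ and $\phi_a' = 1$ above $g_a$.
In particular, $0 \leq \phi_a' \leq 1$.
\end{lemma}

\begin{proof}
We induct from the leaves.
By \eqref{eq:Phi} and the claim for child types, each $\Phi_{\bC_a}$ is piecewise linear with slopes in $[0,1]$ and values in $[-B,B]$.
So $q_a$ is piecewise linear with slopes in $[0,\beta]$, and $|q_a| \leq \bar r + \beta B = B$.
Hence $m - q_a(m)$ is strictly increasing, non-positive at $-B$, and non-negative at $B$, so it has a unique zero.
We have $\phi_a(m) = q_a(m) > m$ to the left of this zero and $\phi_a(m) = m$ from it onward.
Thus the zero is $g_a$.
\end{proof}

We use the potential $V(\bF) = \Phi_{\bF}(-B)$, whose integrand has one factor for each frontier type.
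After discounting and averaging, acting on $a$ replaces the factor $\phi_a'$ by $q_a'$ and leaves the others alone.
These two factors differ only above $g_a$, and this gives the following identity.

\begin{proposition}[One-step identity]
\label{prop:identity}
Let $\bF$ be a frontier, let $a \in \bF$, and put $w = \prod_{c \in \bF \setminus \{a\}} \phi_c'$.
Then
\begin{equation}
\label{eq:identity}
\Delta(\bF,a) := V(\bF) - r_a - \beta\, \E\, V(\bF^a) = \int_{g_a}^B (1 - q_a')(1 - w) \, dk .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:Phi} and \eqref{eq:phi}, $q_a(B) = r_a + \beta B$ and $q_a' = \beta\, \E \prod_{c \in \bC_a} \phi_c'$.
Therefore
\[
V(\bF) = B - \int_{-B}^B \phi_a' \, w \, dk
\qquad \text{and} \qquad
r_a + \beta\, \E\, V(\bF^a) = q_a(B) - \int_{-B}^B q_a' \, w \, dk .
\]
Subtracting and using Lemma~\ref{lem:slopes} gives $\Delta(\bF,a) = B - q_a(B) - \int_{g_a}^B (1 - q_a')\, w \, dk$.
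Finally, $B - q_a(B) = \int_{g_a}^B (1 - q_a') \, dk$ because $q_a(g_a) = g_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:slopes}, both factors in \eqref{eq:identity} are non-negative, so $\Delta(\bF,a) \geq 0$.
If $a$ has the largest index in $\bF$, then $w = 1$ above $g_a$, so $\Delta(\bF,a) = 0$.

Now let a policy $\pi$ act on $a_t \in \bF_t$ at time $t$, so that $\bF_1$ consists of the roots and $\bF_{n+1} = \emptyset$.
By \eqref{eq:markov} and the definition of $\Delta$, we have $\E R_t = \E [ V(\bF_t) - \beta V(\bF_{t+1}) - \Delta(\bF_t,a_t) ]$.
Multiplying by $\beta^{t-1}$ and summing gives
\begin{equation}
\label{eq:telescope}
J(\pi) = V(\bF_1) - \beta^n V(\emptyset) - \E \sum_{t=1}^n \beta^{t-1} \Delta(\bF_t,a_t).
\end{equation}
The first two terms do not depend on $\pi$.
The sum is non-negative for every policy and is zero for \Gittins{}.
\end{proof}

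The same two equations measure the cost of departing from the index rule.
For classical bandits, upper bounds of the following kind go back to Glazebrook \cite{glazebrook}.

\begin{corollary}
\label{cor:loss}
Let $J^*$ be the optimal value, and let $D(\pi) = \E \sum_{t=1}^n \beta^{t-1} ( \max_{c \in \bF_t} g_c - g_{a_t} )$.
Then
\[
(1-\beta)^2 D(\pi) \leq J^* - J(\pi) \leq D(\pi).
\]
In particular, a policy is optimal if and only if it almost surely picks a largest index at every step.
\end{corollary}

\begin{proof}
Let $c$ have the largest index in $\bF$.
The integrand in \eqref{eq:identity} vanishes above $g_c$.
On $(g_a,g_c)$ it lies in $[(1-\beta)^2, 1]$, since there $0 \leq q_a' \leq \beta$ and $0 \leq w \leq \phi_c' \leq \beta$.
Now apply \eqref{eq:telescope}.
\end{proof}

\subsection{Computing the indices}
\label{sec:computing}

Algorithm~1 of \cite{choo} evaluates \eqref{eq:Phi}--\eqref{eq:index} from the leaves upward, storing each function as a sorted list of linear pieces.
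It obtains the probabilities in \eqref{eq:markov} from an oracle.
Arithmetic operations have unit cost in the next statement.

\begin{theorem}
\label{thm:time}
This procedure computes all indices in $\cO(n^2 |\bOmega|^3)$ time with $\cO(n |\bOmega|^2)$ oracle calls.
It uses $\cO(n |\bOmega|^2)$ space if the functions of each node are discarded once its parent has been processed.
For fixed $\bOmega$, this is $\cO(n^2)$ time, $\cO(n)$ oracle calls and $\cO(n)$ space.
\end{theorem}

The reason is that every breakpoint of every function is the index of some type, and there are at most $n |\bOmega|$ types.
Appendix~\ref{app:proofs} gives the count.

The smaller time bound $\cO(n^2 |\bOmega|^2)$ in \cite{choo} comes from charging an internal node $X$ for $\cO(|\bOmega| \cdot |\Ch(X)|)$ operations on functions.
However, \eqref{eq:phi} forms $|\bOmega|$ averages of $|\bOmega|$ functions each, which takes a further $|\bOmega|^2$ operations.
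The next proposition, also proved in Appendix~\ref{app:proofs}, shows that the issue goes beyond this count.

\begin{proposition}
\label{prop:barrier}
From a simple graph $\cH$ on $[s]$, one can construct in $\cO(s^2)$ time the rewards and parent-to-child probability tables of an \AFEG{} instance on a path $X_0, \ldots, X_5$, with $s+2$ labels and rational entries of $\cO(\log s)$ bits, such that:
\begin{itemize}
\item the restrictions to $[0,B]$ of the functions $\phi_{(X_4,k)}$, $k \in [s]$, determine $\cH$;
\item for each $i \in [s]$, we have $g_{(X_1,i)} > i$ if and only if $i$ lies in a triangle of $\cH$.
\end{itemize}
\end{proposition}

Consider a machine with words of $\cO(\log s)$ bits.
By the first item, storing the functions takes $\Omega(s^2)$ bits for some $\cH$, so they do not fit in $\cO(n^2 |\bOmega|) = \cO(s)$ words.
By the second, computing the indices from the tables in $\cO(n^2 |\bOmega|^2)$ time would detect triangles in $\cO(s^2)$ time.
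To our knowledge no such algorithm is known; the standard fast method uses matrix multiplication \cite{ir}.

\section{Conclusion and discussion}
\label{sec:conclusion}

The optimality of \Gittins{} on forests follows from the identity \eqref{eq:identity}, which comes directly from the definition of the index.
The rest of the frontier affects the loss from an action only at levels above that action's index.
If the index is the largest one available, all the other factors equal $1$ at those levels, and nothing is lost.

\paragraph{Limitations.}
The optimality theorem and the potential function were both known, and our contribution is the shorter verification.
The argument needs \eqref{eq:markov}, so it says nothing about graphs with cycles, where revealing one frontier node can change the law of another.
We also leave open the best running time when the label set is large.

\appendix

\section{Worked example of the one-step identity}
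\label{app:example}

Let $\bOmega = \{0,1\}$, $r(X,v) = v$ and $\beta = 1/2$, so that $B = 2$.
A root $X$ has label $1$ with probability $1/2$, and its two leaf children copy its label.
An isolated root $Z$ has label $1$ with probability $3/5$.
Write $x$ and $z$ for the two root types.

A leaf has index $2$ if its parent has label $1$, and index $0$ otherwise.
On $(0,2)$, the slopes of its function $\phi$ in these two cases are $1/2$ and $1$.
Hence $q_x' = \frac12 \left( \frac12 \cdot \frac14 + \frac12 \cdot 1 \right) = \frac{5}{16}$ on $(0,2)$, and $q_x(2) = \frac32$ gives $g_x = \frac{14}{11}$.
Also $q_z(m) = \frac35 + \frac m2$, so $g_z = \frac65 < g_x$.
Thus \Gittins{} starts with $X$, although $Z$ has the larger mean reward.
By \eqref{eq:identity}, starting with $Z$ loses
\[
\Delta(\{x,z\},z) = \int_{6/5}^{14/11} \left( 1 - \frac12 \right) \left( 1 - \frac{5}{16} \right) dk = \frac{1}{40}.
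\]
Indeed, \Gittins{} earns $\frac12 \left( \frac74 + \frac18 \cdot \frac35 \right) + \frac12 \cdot \frac{3}{10} = \frac{85}{80}$, whereas starting with $Z$ earns $\frac35 + \frac12 \cdot \frac78 = \frac{83}{80}$.

\section{Deferred proofs}
\label{app:proofs}

The proofs in this appendix concern only Section~\ref{sec:computing}.

\begin{proof}[Proof of Theorem~\ref{thm:time}]
By \eqref{eq:Phi}, \eqref{eq:phi} and Lemma~\ref{lem:slopes}, a breakpoint of $\phi_a$ is either $g_a$ or a breakpoint of $\phi_c$ for a possible child type $c$.
By induction, every function formed at a node $X$ has its breakpoints among the indices of types in the subtree of $X$.
If that subtree has $n_X$ nodes, there are at most $n_X |\bOmega|$ such indices.
So each sum, scaling, derivative, product of two step functions, integral, or maximum with $m$ takes $\cO(n |\bOmega|)$ time, by scanning or merging sorted lists.
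The last of these operations also finds $g_a$.

At $X$, forming the functions $\Phi_{\Ch(X) \times \{v\}}$ for all $v \in \bOmega$ takes $\cO(|\bOmega| (1 + |\Ch(X)|))$ operations.
Forming all $\phi_{(X,b)}$ from them takes $\cO(|\bOmega|^2)$ operations and oracle calls.
Since $\sum_X |\Ch(X)| < n$, there are $\cO(n |\bOmega|^2)$ operations and calls in total, which gives the time bound.

The processed nodes whose functions have not been discarded have disjoint subtrees, and each such node $X$ holds $\cO(n_X |\bOmega|^2)$ numbers.
The node being processed needs $\cO(|\bOmega|)$ further functions at a time.
The space used is therefore $\cO(n |\bOmega|^2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
Let $\bOmega = \{0, \ldots, s+1\}$, and let $A$ be the adjacency matrix of $\cH$, padded with zero rows numbered $0$ and $s+1$.
The labels form a Markov chain from the root $X_0$:
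\begin{itemize}
\item $X_0$ is uniform on $[s]$, and $X_1 = X_0$.
\item Each of $X_2$ and $X_3$, given that its parent has label $k$, equals $j \in [s]$ with probability $A_{kj}/s$, and equals $0$ otherwise.
\item $X_4 = \ell + \sigma A_{X_3,\ell}$, where $\ell \in [s]$ and $\sigma \in \{-1,1\}$ are fresh uniform draws, and $X_5 = X_4$.
\end{itemize}
For $i \in [s]$, put $h(i) = \frac1s \sum_{\ell=1}^s (\ell - i)^+$.
The mean of $(\ell + \sigma - i)^+$ over $\sigma$ equals $(\ell - i)^+$ if $\ell \neq i$, and equals $1/2$ if $\ell = i$.
Hence
\begin{equation}
\label{eq:spread}
\E [ (X_4 - i)^+ \mid X_3 = k ] = h(i) + \frac{A_{ki}}{2s}.
\end{equation}

Take $\beta = 1/2$.
Give $X_2$, $X_3$ and $X_4$ the constant reward $s$, let
\[
r(X_5,v) = \frac v2
\qquad \text{and} \qquad
r(X_1,i) = \frac{15 i}{16} - \frac{7s}{8} - \frac{h(i)}{32} \quad \text{for } i \in [s],
\]
and set all other rewards to $0$.
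These data can be written down in $\cO(s^2)$ time, and we may take $\bar r = s$ and $B = 2s$.
Every type $a$ of $X_2$, $X_3$ or $X_4$ has $q_a(B) = B$, so $g_a = B$ and $\phi_a = q_a$ throughout.
Also $\Phi_{\{c\}} = \phi_c$ for every type $c$, because $\phi_c(B) = B$.

At the leaf, $\phi_{(X_5,v)}(i) = \max\{ i, (v+i)/2 \} = i + (v-i)^+/2$.
By \eqref{eq:spread},
\[
\phi_{(X_4,k)}(i) = s + \frac i2 + \frac{h(i)}{4} + \frac{A_{ki}}{8s},
\]
which proves the first item.
Since $\E [ A_{X_3,i} \mid X_0 = i ] = (A^3)_{ii}/s^2$, with the cube taken of the unpadded matrix, three more applications of \eqref{eq:phi} give
\[
q_{(X_1,i)}(i)
= r(X_1,i) + \frac{3s}{4} + \frac18\, \E [ \phi_{(X_4,X_3)}(i) \mid X_0 = i ]
= i + \frac{(A^3)_{ii}}{64 s^3}.
\]
By Lemma~\ref{lem:slopes}, $g_a > i$ if and only if $q_a(i) > i$.
Finally, $(A^3)_{ii} > 0$ if and only if $i$ lies in a triangle, which proves the second item.
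\end{proof}

\end{document}
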